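# Inverse Parametric Linear/Quadratic Programming for Discontinuous and Set-Valued Maps via Convex Liftings

Claude

*Autonomous unpublished manuscript*

**Abstract** Every continuous piecewise affine (PWA) function on a polyhedron is known to be the solution of a parametric linear program with one auxiliary variable. This paper removes the assumptions of continuity and single-valuedness. We characterize the set-valued maps that are projected solution sets of linear programs, and of convex quadratic programs, whose constraint matrix and Hessian are fixed and whose right-hand side and linear cost depend affinely on the parameter. When the cost depends on $r$ linear forms of the parameter, $r+1$ auxiliary variables suffice in the linear case and $r+2$ in the quadratic case. Both numbers are optimal in the worst case, the second provided that $r\ge1$ and the parameter has dimension at least two. In particular, every PWA function on a polyhedron is the unique optimal output of such a quadratic program away from its jumps. A linear program is enough if the jumps are bounded or the domain contains no line.

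**Keywords** Inverse parametric programming · Convex liftings · Discontinuous piecewise affine functions · Polyhedral multifunctions

## 1 Introduction

Piecewise affine (PWA) functions describe the explicit solutions of many constrained control problems. For linear systems with a strictly convex cost they are continuous [3]. Relay laws and optimal laws for hybrid systems [4] may jump, and a degenerate cost leads to a whole set of optimal inputs. Inverse optimality asks for a convex optimization problem whose solution is a prescribed law.

For continuous laws the question is settled. Baes, Diehl and Necoara [2] treated nonlinear laws by general convex programs. Hempel, Goulart and Lygeros [8] recovered continuous PWA functions with $n_u$ outputs by difference-of-convex decompositions, using $2n_u$ auxiliary variables. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [14, 15] reduced this number to one by convex liftings, and their Theorem 2.4 in [14] covers unbounded domains. More recent studies [5, 9] concern the size of convex representations of continuous functions.

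Two limitations remain:

- A discontinuous PWA function is obtained in [13] only as one optimal solution among many. If the cost does not depend on the parameter, this cannot be avoided, even near a jump, because the solution set is Lipschitz continuous [10, 12].
- Solution maps of linear/quadratic programs are known to be polyhedral multifunctions [16], but we know of no description of those that occur. The closest converse is Komiya's inverse of the Berge maximum theorem [11], which gives a continuous quasi-concave objective rather than a linear or quadratic program.

This paper addresses both points by letting the parameter enter the linear cost through $r$ linear forms. Theorem 5.3 gives necessary and sufficient conditions for a set-valued map to be recovered by a linear program, and by a convex quadratic program. The constructions use $r+1$ and $r+2$ auxiliary variables. The theorem of [14] is the single-valued case with $r=0$. For a discontinuous PWA function, the least admissible $r$ is the rank of the normals of its jump facets (Theorem 5.5). Theorem 5.7 shows that $r+1$ is optimal, and that $r+2$ is optimal for $r\ge1$ and at least two parameters.

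The idea of taking the convex hull of a lifted graph, over a partition refined by a hyperplane arrangement, is due to [14, 15]. Selecting a region by optimizing over affine functions is also classical, for instance in power diagrams [1] and in Stewart's treatment of discontinuous differential equations [18]. Here the two devices are coupled, so that the output may vary within each region, take set values, and jump by unbounded amounts.

## 2 Notation and Definitions

A polyhedron is a finite intersection of closed halfspaces. Its recession cone, lineality space and relative interior are written $\operatorname{rec}$, $\operatorname{lin}$ and $\operatorname{ri}$. The Hausdorff distance, possibly infinite, is $d_H$, and $e_k$ is the $k$th unit vector. For a set $P$ in a product space, $P(x)=\{u\mid (x,u)\in P\}$ is its slice at $x$.

A set-valued map $S:\mathbb R^{n_x}\rightrightarrows\mathbb R^{n_u}$ has graph $\operatorname{gph}S$ and domain $\mathcal X=\{x\mid S(x)\ne\emptyset\}$. Domains are always assumed nonempty. A map with closed graph is *continuous on* $Z\subseteq\mathcal X$ if $\operatorname{dist}(u,S(x'))\to0$ whenever $x\in Z$, $u\in S(x)$ and $x'\to x$ in $Z$.

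We write $\hat x=(x,1)$, and $\xi=(x,t)$ for a general point of $\mathbb R^{n_x+1}$. An affine function $\ell$ is identified with the linear form on $\mathbb R^{n_x+1}$ satisfying $\ell(\hat x)=\ell(x)$. Thus the constant function $1$ becomes $t$. The closed cone generated by $\{\hat x\mid x\in\mathcal X\}$ is $\hat{\mathcal X}$. For $t>0$, we put $\hat S(x,t)=tS(x/t)$.

**Definition 2.1** Let $\mathcal G$ be a finite family of affine functions. A *$\mathcal G$-cell* is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of each member of $\mathcal G$. The *convex lifting* of $\mathcal G$ is $\varphi_{\mathcal G}=\sum_{\ell\in\mathcal G}|\ell|$. For a nonempty set $\sigma$ contained in one $\mathcal G$-cell, let
$$a^{\mathcal G}_\sigma=\sum_{\ell\in\mathcal G}\operatorname{sign}(\ell|_\sigma)\,\ell,\qquad \delta^{\mathcal G}_\sigma=\varphi_{\mathcal G}-a^{\mathcal G}_\sigma .$$

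Cells are convex and relatively open. The function $\delta^{\mathcal G}_\sigma$ is nonnegative. It vanishes at $x$ exactly when $x$ lies in the closure of the $\mathcal G$-cell containing $\sigma$.

## 3 Problem Statement

Fix a matrix $E\in\mathbb R^{r\times n_x}$ of rank $r$, where $0\le r\le n_x$. The decision variable $y=(z,u)$ consists of $n_z$ auxiliary variables and $n_u$ outputs. Consider
$$\min_y\ \tfrac12y^TQy+(c+CEx)^Ty\quad\text{subject to}\quad Ay\le b+Bx, \tag{3.1}$$
with $Q$ symmetric positive semidefinite. The problem is *linear* if $Q=0$. The choice $r=0$ gives a cost independent of $x$, and $E=I$ allows any affine dependence.

Let $Y(x)$ be the optimal set, which is empty when no minimizer exists. Problem (3.1) *recovers* $S$ if
$$S(x)=\operatorname{Proj}_{\mathbb R^{n_u}}Y(x)\quad\text{for every }x\in\mathbb R^{n_x}.$$
The goal is to decide which maps can be recovered, and with how many auxiliary variables.

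Let $V$ be the $(r+1)$-dimensional space of affine functions of $Ex$. When $\mathcal X$ is a polyhedron, set
$$\mathcal D=\mathcal X+\ker E,\qquad \Lambda=\operatorname{lin}\mathcal X,\qquad L=\operatorname{lin}\mathcal D .$$
The answer involves four conditions.

- **(C1)** The graph of $S$ is a finite union of polyhedra, and $\mathcal X$ and all values $S(x)$ are convex. (They are then polyhedra.)
- **(C2)** There is a finite family $\mathcal A\subset V$ such that $S$ is continuous on $\mathcal X\cap\sigma$ for every $\mathcal A$-cell $\sigma$.
- **(C3)** The cone $\operatorname{rec}S(x)$ is constant on the relative interior of each face of $\mathcal X$, including $\mathcal X$ itself.
- **(C4)** For all $x,x'\in\mathcal X$ with $x-x'\in L$, one has $\sup_{l\in\Lambda}d_H\big(S(x+l),S(x'+l)\big)<\infty$.

Condition (C2) says that the location of the jumps is determined by $Ex$. Condition (C3) is automatic for bounded values. Condition (C4) limits the growth of jumps along lines contained in the domain.

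## 4 Construction of an Adapted Partition

### 4.1 Existing Results on Parametric Programs

Write $\operatorname{Opt}_A(\gamma,\beta)=\arg\min\{\gamma^Ty\mid Ay\le\beta\}$. We use three standard facts.

**(F1)** [17, Theorem 10.5], see also [12]. There is a constant $\kappa$, depending only on $A$, such that
$$d_H\big(\operatorname{Opt}_A(\gamma,\beta),\operatorname{Opt}_A(\gamma,\beta')\big)\le\kappa\|\beta-\beta'\|$$
whenever both sets are nonempty. Taking $\gamma=0$ shows that the nonempty slices $P(x)$ of a polyhedron are Lipschitz in $x$.

**(F2)** [6, 7]. For $Q$ positive semidefinite, $\frac12y^TQy+\gamma^Ty$ attains a minimum on a nonempty set $\{Ay\le\beta\}$ if and only if $\gamma^Tv\ge0$ for all $v$ with $Av\le0$ and $Qv=0$. The vector $Qy$ is the same for all minimizers.

**(F3)** [17]. Linear images of polyhedra are polyhedra, and taking recession cones commutes with such images. Linear images of *semilinear* sets, that is, finite Boolean combinations of halfspaces, are semilinear. Two nonempty polyhedra are at finite Hausdorff distance exactly when their recession cones coincide.

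### 4.2 Cells over Which the Graph Is Convex

**Lemma 4.1** *Under (C1), there is a finite family $\mathcal C_0$ of affine functions such that $\mathcal X$ is a union of $\mathcal C_0$-cells and, over each of these cells, $\operatorname{gph}S$ coincides with a single polyhedron.*

*Proof* Let $h_1,\dots,h_q$ be the affine functions of $(x,u)$ describing the polyhedra in (C1), together with their negatives. For an index set $I$, put $P_I=\{h_i\ge0,\ i\in I\}$. We claim that each nonempty value $S(x)$ equals $P_I(x)$, where $I$ collects the indices with $h_i(x,\cdot)\ge0$ on $S(x)$.

The polyhedron $S(x)$ is a finite union of slices of the polyhedra in (C1). The slices of dimension $\dim S(x)$ already cover it, since their union is closed and dense in it. The affine hull of such a slice is $\operatorname{aff}S(x)$, and it is cut out by functions $h_i(x,\cdot)$ that vanish on it. These functions and their negatives have indices in $I$. Each facet of $S(x)$ contains a facet of one of these slices, so it is defined by some $h_i(x,\cdot)$ with $i\in I$. This proves the claim.

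By (F3), $\mathcal X$ and the finitely many sets $\{x\mid S(x)=P_I(x)\}$ are semilinear. Let $\mathcal C_0$ consist of the affine functions that describe them. □

From now on, $\mathcal C$ is a finite family containing $\mathcal C_0$, the constant $1$ and the coordinate functions. Then $\varphi:=\varphi_{\mathcal C}$ is a norm on $\mathbb R^{n_x+1}$. For each $\mathcal C$-cell $\sigma\subseteq\mathcal X$, define
$$K_\sigma=\operatorname{cl}\operatorname{cone}\{\hat x\mid x\in\sigma\},\qquad \Gamma_\sigma=\operatorname{cl}\operatorname{cone}\{(\hat x,u)\mid x\in\sigma,\ u\in S(x)\}.$$
A point $\xi$ belongs to $K_\sigma$ exactly when each $\ell\in\mathcal C$ either vanishes at $\xi$ or has the sign of $\ell|_\sigma$ there.

By Lemma 4.1, the closure of the graph over $\sigma$ is a polyhedron. It agrees with $\operatorname{gph}S$ over $\sigma$, and it is contained in the closed set $\operatorname{gph}S$. Its homogenization $\Gamma_\sigma$ is therefore a polyhedral cone that projects onto $K_\sigma$. For $\xi=(x,t)\in K_\sigma$ with $t>0$,
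$$\Gamma_\sigma(\xi)\subseteq\hat S(\xi),\quad\text{with equality if }x/t\in\sigma. \tag{4.1}$$

**Lemma 4.2** *If $S$ satisfies (C1) and is continuous on a convex set $Z\subseteq\mathcal X$, then it is Lipschitz on $Z$ for $d_H$.*

*Proof* Split a segment of $Z$ into finitely many closed subsegments, each with its relative interior in one $\mathcal C$-cell $\sigma$. On that relative interior, $S(x)=\Gamma_\sigma(\hat x)$. The equality extends to the endpoints: one inclusion is (4.1), and the other follows from continuity because $\Gamma_\sigma$ is closed. Apply (F1) to the finitely many cones $\Gamma_\sigma$ and add along the segment. □

### 4.3 One-Sided Limits

Let $\xi\in\hat{\mathcal X}$ and $x\in\mathcal X$. For all small $\varepsilon>0$, the point $\xi+\varepsilon\hat x$ is a positive multiple of a point $\hat x'$, with $x'$ in one fixed $\mathcal C$-cell $\tau=\tau(\xi,x)\subseteq\mathcal X$. On $\tau$, a function $\ell\in\mathcal C$ has the sign of $\ell(\xi)$ if $\ell(\xi)\neq0$, and the sign of $\ell(x)$ otherwise. In particular, $\xi\in K_\tau$.

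Put $T(\xi,x)=\Gamma_\tau(\xi)$. By (4.1) and (F1),
$$d_H\big(\hat S(\xi+\varepsilon\hat x),\,T(\xi,x)\big)\to0\quad\text{as }\varepsilon\downarrow0. \tag{4.2}$$
Hence $T$ does not depend on the choice of $\mathcal C$, and $T(0,x)=\operatorname{rec}S(x)$. Moreover,
$$T(\xi,x)=\Gamma_\sigma(\xi)\quad\text{if }x\in\sigma\text{ and }\xi\in K_\sigma. \tag{4.3}$$

We say that a family $\mathcal G$ *controls* $\xi$ if $T(\xi,\cdot)$ is constant on $\mathcal X\cap\sigma$ for every $\mathcal G$-cell $\sigma$. Since $\mathcal D$ is invariant under $\ker E$, we may fix a finite family $\mathcal F\subset V$ with $\mathcal D=\{x\mid\ell(x)\ge0,\ \ell\in\mathcal F\}$.

**Lemma 4.3** *Assume (C1)–(C3).*

1. *For fixed $\xi$ and $x$, one has $T(\xi,x')\subseteq T(\xi,x)$ for all $x'\in\mathcal X$ near $x$.*
2. *The family $\mathcal A$ controls every $\xi\in\hat{\mathcal X}$.*
3. *The family $\mathcal F$ controls $\xi=0$.*
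4. *If (C4) also holds, there is a finite family $\mathcal B\subset V$ of functions invariant under translations by $L$ that controls every $\xi=(l,0)$ with $l\in\Lambda$.*

*Proof* (1) For $x'$ near $x$, every member of $\mathcal C$ that is nonzero at $x$ has the same sign at $x'$. With $\tau=\tau(\xi,x')$, this gives $\xi+\varepsilon\hat x\in K_\tau$ for small $\varepsilon$. By (4.1), $\Gamma_\tau(\xi+\varepsilon\hat x)\subseteq\hat S(\xi+\varepsilon\hat x)$. Let $\varepsilon\downarrow0$, using (F1) on the left and (4.2) on the right.

(2) Let $x,x'\in\mathcal X$ lie in one $\mathcal A$-cell. For small $\varepsilon$, the points $\xi+\varepsilon\hat x$ and $\xi+\varepsilon\hat x'$ have the same last coordinate and the same signs on $\mathcal A$. By (C2) and Lemma 4.2,
$$d_H\big(\hat S(\xi+\varepsilon\hat x),\hat S(\xi+\varepsilon\hat x')\big)=O(\varepsilon).$$
Now use (4.2).

(3) The $\mathcal F$-cells meeting $\mathcal X$ are relative interiors of faces $F'$ of $\mathcal D$. The set $F=\mathcal X\cap F'$ is a face of $\mathcal X$, and $F'=F+\ker E$. Hence $\operatorname{ri}F'=\operatorname{ri}F+\ker E$. For each $x\in\mathcal X\cap\operatorname{ri}F'$ there is thus an $x''\in\operatorname{ri}F$ with $Ex''=Ex$. These two points lie in one $\mathcal A$-cell, so (2) gives $T(0,x)=T(0,x'')$. By (C3), the latter cone depends only on $F$.

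(4) For each $\mathcal A$-cell $\sigma$, apply (F3) to the quotient map by $L$. It shows that $(\mathcal X\cap\sigma)+L$ is described by finitely many $L$-invariant affine functions. Let $\mathcal B$ collect them all. Since $\ker E\subseteq L$, we have $\mathcal B\subset V$.

Let $x,x'\in\mathcal X$ lie in one $\mathcal B$-cell, and let $\sigma$ be the $\mathcal A$-cell of $x$. Then $x'\in x''+L$ for some $x''\in\mathcal X\cap\sigma$, and $T(\xi,x)=T(\xi,x'')$ by (2). For $\xi=(l,0)$ we have $\hat S(\xi+\varepsilon\hat x')=\varepsilon S(x'+l/\varepsilon)$, and likewise for $x''$. Condition (C4) and (4.2) give $T(\xi,x')=T(\xi,x'')$. □

The next lemma tells when a sum of points taken over different cells belongs to the graph.

**Lemma 4.4** *Assume (C1)–(C3). Let $x\in\mathcal X$ and $(\hat x,u)=\sum_j(\xi_j,w_j)$, a finite sum with $(\xi_j,w_j)\in\Gamma_{\sigma_j}$. Suppose that*

1. *$\sum_j\varphi(\xi_j)=\varphi(\hat x)$;*
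2. *for each $j$, some family $\mathcal G\subseteq\mathcal C$ controls $\xi_j$ and satisfies $\delta^{\mathcal G}_{\sigma_j}(x)=0$.*

*Then $u\in S(x)$.*

*Proof* Let $\rho$ be the $\mathcal C$-cell of $x$. The first hypothesis forces $\sum_j|\ell(\xi_j)|=|\ell(x)|$ for every $\ell\in\mathcal C$. Hence each $\xi_j$ lies in $K_\rho$.

Fix $j$ and choose $x'\in\sigma_j$. By (4.3), $w_j\in T(\xi_j,x')$. By the second hypothesis, $x$ lies in the closure of the $\mathcal G$-cell of $x'$. The half-open segment $(x,x']$ therefore lies in that cell and in $\mathcal X$, and $T(\xi_j,\cdot)$ is constant on it. Lemma 4.3(1) and (4.3) give $w_j\in T(\xi_j,x)=\Gamma_\rho(\xi_j)$.

Every summand thus lies in the convex cone $\Gamma_\rho$. So does $(\hat x,u)$, and (4.1) yields $u\in S(x)$. □

## 5 Solution to the Inverse Linear/Quadratic Programming Problems

### 5.1 Necessary Conditions

**Proposition 5.1** *A map recovered by (3.1) satisfies (C1)–(C3). If $Q=0$, it also satisfies (C4).*

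*Proof* Put $\gamma(x)=c+CEx$, $\beta(x)=b+Bx$ and $\mathcal R=\{v\mid Av\le0,\ Qv=0\}$.

*(C1).* For each choice of active constraints, the optimality conditions define a polyhedron in the parameter, the decision variable and the multipliers. Projecting shows that the graphs of $Y$ and $S$ are finite unions of polyhedra. The values are convex. By (F2), $\mathcal X$ is the set of feasible parameters with $\gamma(x)^Tv\ge0$ for all $v\in\mathcal R$, which is convex.

*(C2).* Let $\eta(x)$ be the common value of $Qy$ on $Y(x)$. This function has a graph that is a finite union of polyhedra. It is therefore affine on each of finitely many polyhedra covering $\mathcal X$, and so it is continuous. Write the system $Ay\le\beta(x)$, $Qy=\eta(x)$ as $\bar Ay\le\bar\beta(x)$. Since $y^TQy$ is constant on its solutions,
$$Y(x)=\operatorname{Opt}_{\bar A}\big(\gamma(x),\bar\beta(x)\big). \tag{5.1}$$

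A feasible point is optimal for a cost $\gamma$ exactly when $-\gamma$ lies in the cone generated by the active rows of $\bar A$. Finitely many linear forms describe all cones generated by rows of $\bar A$. Their compositions with $\gamma(\cdot)$ form a finite family $\mathcal A\subset V$, and
$$\operatorname{Opt}_{\bar A}(\gamma(x),\cdot)=\operatorname{Opt}_{\bar A}(\gamma(x'),\cdot)\quad\text{if }x,x'\text{ lie in one }\mathcal A\text{-cell}. \tag{5.2}$$
Now (5.1), (5.2), (F1) and the continuity of $\bar\beta$ give (C2).

*(C3).* By (5.1), $\operatorname{rec}Y(x)=\{v\in\mathcal R\mid\gamma(x)^Tv=0\}$. For $v\in\mathcal R$, the affine function $\gamma(\cdot)^Tv$ is nonnegative on $\mathcal X$. If it vanishes at one point in the relative interior of a face, it vanishes on that face. Thus $\operatorname{rec}Y(x)$ is constant on the relative interior of each face, and so is its projection $\operatorname{rec}S(x)$.

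*(C4).* Let $Q=0$, $l\in\Lambda$ and $h=x-x'\in L$. The system $Ay\le\beta(x)+\lambda Bl$ is solvable for every real $\lambda$. By Farkas' lemma, both sets $P_\pm=\{y\mid Ay\le\pm Bl\}$ are nonempty.

Also, $x+\lambda h\in\mathcal D$ for every real $\lambda$, and $\gamma(\mathcal D)=\gamma(\mathcal X)$. Hence $(CEh)^Tv=0$ for all $v\in\mathcal R$. Since $P_++P_-\subseteq\mathcal R$, the form $(CEh)^Ty$ is constant on $P_+$. Consequently,
$$\operatorname{Opt}_A(\gamma(x+l),Bl)=\operatorname{Opt}_A(\gamma(x'+l),Bl),$$
and this set is nonempty by (F2). By (F1), it lies within $\kappa\|\beta(x)\|$ of $Y(x+l)$ and within $\kappa\|\beta(x')\|$ of $Y(x'+l)$. Neither bound depends on $l$. □

### 5.2 Construction of the Optimization Problems

Assume (C1)–(C3). If (C4) holds, take $\mathcal B$ from Lemma 4.3; otherwise put $\mathcal B=\emptyset$. Choose $\mathcal C$ so that it also contains $\mathcal A\cup\mathcal B\cup\mathcal F$. We need the following data.

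- Let $s_{\mathcal X}$ be $1$ plus the sum of the functions in a description $\mathcal X=\{\ell_1\ge0,\dots,\ell_k\ge0\}$. It is nonnegative on $\hat{\mathcal X}$, and vanishes there exactly on $\Lambda\times\{0\}$.
- Let $s_{\mathcal D}=1+\sum_{\ell\in\mathcal F}\ell\in V$. Each member of $\mathcal B$ is $L$-invariant, hence a linear combination of $1$ and members of $\mathcal F$. We may therefore choose $M>0$ with $Ms_{\mathcal D}>\varphi_{\mathcal B}$ on $\mathcal X$.
- Let $\nu_\sigma\in V$ be the sum of the members of $\mathcal F$ that vanish on $\sigma$. On $\mathcal X$, it equals $\delta^{\mathcal F}_\sigma$.

Choose a finite generating set of each cone $\Gamma_\sigma$. Index all these generators by $g$, writing $(\xi_g,w_g)$ for a generator and $\sigma_g$ for its cell. Attach to it two elements of $V$:
$$\begin{aligned}
p_g&=\varphi(\xi_g)\big(Ms_{\mathcal D}-a^{\mathcal B}_{\sigma_g}\big)-s_{\mathcal X}(\xi_g)\,a^{\mathcal A}_{\sigma_g}+\nu_{\sigma_g},\\
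q_g&=-\varphi(\xi_g)\,a^{\mathcal A}_{\sigma_g}+\nu_{\sigma_g}.
\end{aligned}$$
Here $\varphi(\xi_g)$ and $s_{\mathcal X}(\xi_g)$ are scalar weights. Finally, define the polyhedral cones
$$\Pi_1=\operatorname{cone}\{(\xi_g,p_g,w_g)\}_g,\qquad \Pi_2=\operatorname{cone}\{(\xi_g,\varphi(\xi_g),q_g,w_g)\}_g. \tag{5.3}$$

An element $p\in V$ is encoded by $z\in\mathbb R^{r+1}$ through $p(x)=z_0+\sum_{k=1}^r z_k(Ex)_k$. Both problems below are therefore of the form (3.1).

**Theorem 5.2** *Under (C1)–(C4), the map $S$ is recovered by the linear program*
$$\min_{p\in V,\ u}\ p(x)\quad\text{subject to}\quad(\hat x,p,u)\in\Pi_1. \tag{5.4}$$
*Under (C1)–(C3), it is recovered by the convex quadratic program*
$$\min_{\theta\in\mathbb R,\ p\in V,\ u}\ \tfrac12\theta^2+p(x)\quad\text{subject to}\quad(\hat x,\theta,p,u)\in\Pi_2. \tag{5.5}$$

*Proof* All $\xi_g$ lie in $\hat{\mathcal X}$, so both problems are infeasible for $x\notin\mathcal X$. Fix $x\in\mathcal X$, with $\mathcal C$-cell $\rho$. A feasible point of either problem comes from weights $\mu_g\ge0$ satisfying $(\hat x,u)=\sum_g\mu_g(\xi_g,w_g)$. Put
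$$\Theta=\sum_g\mu_g\varphi(\xi_g)\ \ge\ \varphi(\hat x).$$

*The linear program.* By linearity, $\sum_g\mu_gs_{\mathcal X}(\xi_g)=s_{\mathcal X}(x)$. The cost therefore equals
$$\Theta\,(Ms_{\mathcal D}-\varphi_{\mathcal B})(x)-s_{\mathcal X}(x)\varphi_{\mathcal A}(x)+\sum_g\mu_g\Big[\varphi(\xi_g)\delta^{\mathcal B}_{\sigma_g}(x)+s_{\mathcal X}(\xi_g)\delta^{\mathcal A}_{\sigma_g}(x)+\delta^{\mathcal F}_{\sigma_g}(x)\Big].$$
The coefficient of $\Theta$ is positive, and every term in the brackets is nonnegative. Hence the cost is at least
$$\varphi(\hat x)(Ms_{\mathcal D}-\varphi_{\mathcal B})(x)-s_{\mathcal X}(x)\varphi_{\mathcal A}(x).$$
Equality holds exactly when $\Theta=\varphi(\hat x)$ and the bracket vanishes for every $g$ with $\mu_g>0$.

If $u\in S(x)$, write $(\hat x,u)$ as a nonnegative combination of the generators of $\Gamma_\rho$. The brackets then vanish because $x\in\rho$, and $\Theta=\varphi(\hat x)$ because $\varphi$ is linear on $K_\rho$. So the bound is attained, and every $u\in S(x)$ is the output of an optimal solution.

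Conversely, take an optimal solution and an index $g$ with $\mu_g>0$. Lemma 4.3 applies in each of three cases:

- If $s_{\mathcal X}(\xi_g)>0$, then $\delta^{\mathcal A}_{\sigma_g}(x)=0$, and $\mathcal A$ controls $\mu_g\xi_g$.
- If $s_{\mathcal X}(\xi_g)=0$ and $\xi_g\ne0$, then $\xi_g\in\Lambda\times\{0\}$ and $\varphi(\xi_g)>0$. Thus $\delta^{\mathcal B}_{\sigma_g}(x)=0$, and $\mathcal B$ controls $\mu_g\xi_g$.
- If $\xi_g=0$, then $\delta^{\mathcal F}_{\sigma_g}(x)=0$, and $\mathcal F$ controls $0$.

Lemma 4.4 now gives $u\in S(x)$.

*The quadratic program.* Here $\theta=\Theta$, and the cost equals
$$\tfrac12\Theta^2-\Theta\,\varphi_{\mathcal A}(x)+\sum_g\mu_g\Big[\varphi(\xi_g)\delta^{\mathcal A}_{\sigma_g}(x)+\delta^{\mathcal F}_{\sigma_g}(x)\Big].$$
Since $\mathcal A\subseteq\mathcal C$, we have $\varphi(\hat x)\ge\varphi_{\mathcal A}(x)$. The first two terms thus form a strictly increasing function of $\Theta$ on $[\varphi(\hat x),\infty)$.

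As before, the generators of $\Gamma_\rho$ give $\Theta=\varphi(\hat x)$ and zero brackets for every $u\in S(x)$. These points are therefore optimal, and every optimal solution has $\Theta=\varphi(\hat x)$ and zero brackets wherever $\mu_g>0$. Lemma 4.4 applies with $\mathcal G=\mathcal A$ when $\xi_g\ne0$, and with $\mathcal G=\mathcal F$ when $\xi_g=0$. □

The construction can be summarized as follows.

**Algorithm 5.1** Equivalent linear or quadratic program

*Input:* A map $S$ and a matrix $E$ satisfying (C1)–(C3).
*Output:* A problem (3.1) that recovers $S$.

1. Determine $\mathcal A$, $\mathcal F$ and, if (C4) holds, $\mathcal B$.
2. Enlarge their union to a family $\mathcal C$ as in Sect. 4.2.
3. Compute generators of the cones $\Gamma_\sigma$.
4. Form the cones (5.3). Return (5.4) if (C4) holds, and (5.5) otherwise.

Together, Proposition 5.1 and Theorem 5.2 prove the main result.

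**Theorem 5.3** *Let $S$ have a nonempty domain, and let $E$ have rank $r$.*

1. *$S$ can be recovered by a linear problem (3.1) if and only if it satisfies (C1)–(C4). In that case $r+1$ auxiliary variables suffice.*
2. *$S$ can be recovered by a convex quadratic problem (3.1) if and only if it satisfies (C1)–(C3). In that case $r+2$ auxiliary variables and a Hessian of rank one suffice.*

The conditions simplify in the cases of most interest.

**Corollary 5.4**

1. *A map can be recovered with a cost independent of $x$ if and only if it satisfies (C1) and is continuous on its domain. A linear program with one auxiliary variable then suffices.*
2. *If $\mathcal X$ contains no line, every map recovered by (3.1) is also recovered by a linear problem with the same $E$ and $r+1$ auxiliary variables.*
3. *For $E=I$, condition (C2) follows from (C1). In particular, if the values are bounded and $\mathcal X$ contains no line, then (C1) alone is necessary and sufficient for recovery by a linear program, and $n_x+1$ auxiliary variables suffice.*

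*Proof* (1) For $r=0$, condition (C2) is continuity on $\mathcal X$. By Lemma 4.2, $S$ is then Lipschitz, which gives (C3) and (C4).

(2) Here $\Lambda=\{0\}$. If $x-x'\in L$, the two points lie in one $\mathcal F$-cell. By Lemma 4.3(3), $S(x)$ and $S(x')$ have the same recession cone. Thus (C4) follows from (F3).

(3) Take $\mathcal A=\mathcal C_0$ and use (F1). The last assertion follows from part (2) and Theorem 5.3. □

*Remark 5.1* For $r=0$ one may take $\mathcal A=\mathcal B=\mathcal F=\emptyset$ and $M=1$. Then $p_g=\varphi(\xi_g)$, and for a single-valued map (5.4) is the lifted-graph construction of [14]. For $r\geq 1$ the cost is convex in the decision variables, but generally not jointly in $(x,y)$.

### 5.3 Discontinuous PWA Functions

Let $\mathcal X_1,\dots,\mathcal X_N$ be full-dimensional polyhedra with disjoint interiors whose union is a polyhedron $\mathcal X$. Let $f$ be given on $\operatorname{int}\mathcal X_i$ by an affine map $f_i$. No continuity is assumed.

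A *jump facet* is an intersection $\mathcal X_i\cap\mathcal X_j$ of dimension $n_x-1$ on which $f_i$ and $f_j$ are not identical. The *jump rank* of $f$ is the dimension of the span of the normals of its jump facets.

For $x\in\mathcal X$, let $S_f(x)$ be the smallest coordinate box containing $\{f_i(x)\mid x\in\mathcal X_i\}$. It is a single point wherever the adjacent pieces agree. We say that $f$ has *bounded jumps* if the diameters of these boxes are bounded. A problem (3.1) *reproduces* $f$ if its only optimal output at each $x\in\operatorname{int}\mathcal X_i$ is $f_i(x)$.

**Theorem 5.5** *Let $f$ have jump rank $r$, and let the rows of $E$ be a basis of the span of its jump normals. Then $S_f$ is recovered by a convex quadratic problem (3.1) with $r+2$ auxiliary variables. If $f$ has bounded jumps or $\mathcal X$ contains no line, $S_f$ is recovered by a linear problem with $r+1$ auxiliary variables.*

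*Conversely, if a problem (3.1) with any matrix $E'$ reproduces $f$, then the row space of $E'$ contains every jump normal.*

*Proof* Writing $f_{i,k}$ for the $k$th component of $f_i$, the graph of $S_f$ is
$$\bigcap_{k=1}^{n_u}\Big[\bigcup_i\{x\in\mathcal X_i,\ u_k\ge f_{i,k}(x)\}\ \cap\ \bigcup_i\{x\in\mathcal X_i,\ u_k\le f_{i,k}(x)\}\Big].$$
This gives (C1). The values are bounded, so (C3) holds.

Let $\mathcal A\subset V$ consist of equations of the hyperplanes containing the jump facets. Let $\kappa$ be a common Lipschitz constant of the $f_i$. Consider a full-dimensional $\mathcal A$-cell $\omega$ that meets $\operatorname{int}\mathcal X$. A generic segment in $\omega\cap\mathcal X$ avoids all intersections $\mathcal X_i\cap\mathcal X_j$ of dimension at most $n_x-2$, and it meets no jump facet. So $f$ is continuous and $\kappa$-Lipschitz along it. By density, $f|_\omega$ extends to a Lipschitz function $f_\omega$ on $\mathcal X\cap\operatorname{cl}\omega$.

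For $x\in\mathcal X$, we have
$$\{f_i(x)\mid x\in\mathcal X_i\}=\{f_\omega(x)\mid x\in\operatorname{cl}\omega\},$$
because both sides are the set of limits of $f$ along generic points tending to $x$. Whether $x\in\operatorname{cl}\omega$ depends only on the $\mathcal A$-cell of $x$. The bounds of the box $S_f(x)$ are thus continuous on the part of each cell lying in $\mathcal X$, which proves (C2).

Suppose that all boxes have diameter at most $J$. A segment $[x,x']\subseteq\mathcal X$ splits into at most $N$ subsegments, each contained in one region. Hence
$$d_H(S_f(x),S_f(x'))\le\kappa\|x-x'\|+(N+1)J,$$
which gives (C4). Theorem 5.3 and Corollary 5.4(2) now prove the existence statements.

For the converse, suppose that a jump normal is outside the row space of $E'$. The hyperplane of that facet is then not among those of the family in (C2). A small ball around a generic point of the facet lies in one cell of this family. By Lemma 4.2 the recovered map is Lipschitz on the ball, which contradicts the jump. □

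*Remark 5.2* For continuous $f$, we have $r=0$ and $S_f(x)=\{f(x)\}$, so Theorem 5.5 contains Theorem 2.4 of [14]. At a jump, uniqueness is impossible because solution maps have closed graphs.

For $n_u=1$, the box is the convex hull of the limit values. For $n_u\ge2$, the convex hull may fail to be recoverable. For example, let $f=(0,0)$ for $x_1<0$ and $f=(1,x_2)$ for $x_1>0$. Over $x_1=0$, the convex hulls sweep out the curved surface $\{(x_2,\lambda,\lambda x_2)\mid 0\le\lambda\le1\}$, which violates (C1).

### 5.4 Optimality of the Number of Auxiliary Variables

The lower bounds rest on the observation that each jump needs a direction in $\ker Q$ whose cost changes sign across it.

**Lemma 5.6** *Let $\ell$ be a nonconstant affine function with $\ell(x_0)=0$. Suppose that, near $x_0$, the map recovered by (3.1) equals $\{u_+\}$ where $\ell>0$ and $\{u_-\}$ where $\ell<0$, with $u_+\ne u_-$. Then there are $v\in\ker Q$ and $\lambda>0$ such that the output part of $v$ is $u_+-u_-$ and*
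$$(c+CEx)^Tv=-\lambda\ell(x)\quad\text{for all }x.$$

*Proof* We use the notation of the proof of Proposition 5.1. After moving $x_0$ slightly within $\{\ell=0\}$, we can find a ball centered at $x_0$ whose open halves $U_\pm$ each lie in one $\mathcal A$-cell. By (5.2), the set
$$Y_\pm=\operatorname{Opt}_{\bar A}(\gamma(x),\bar\beta(x_0))$$
is the same for all $x\in U_\pm$. It is nonempty by (F2). By (F1), $d_H(Y(x),Y_\pm)\to0$ as $x\to x_0$ in $U_\pm$. All points of $Y_\pm$ therefore have output $u_\pm$.

Choose $y_\pm\in Y_\pm$ and put $v=y_+-y_-$. Both points satisfy $Qy=\eta(x_0)$, so $Qv=0$. The point $y_-$ is feasible for the program defining $Y_+$, but it is not optimal, since $u_-\ne u_+$. Hence $\gamma(x)^Tv<0$ on $U_+$. Symmetrically, $\gamma(x)^Tv>0$ on $U_-$. An affine function with these signs is a negative multiple of $\ell$. □

**Theorem 5.7** *Let $n_x,n_u\ge1$ and $0\le r\le n_x$. The following statements concern all problems (3.1), linear or quadratic, with any matrix $E$.*

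1. *There is a PWA function on $\mathbb R^{n_x}$, of jump rank $r$ and with bounded jumps, such that every problem reproducing it has $n_z\ge r+1$. The same holds for its restriction to the cube $[-1,n_u+3]^{n_x}$.*
2. *If $r\ge1$ and $n_x\ge2$, there is a PWA function on $\mathbb R^{n_x}$ of jump rank $r$ such that every problem reproducing it has $Q\ne0$ and $n_z\ge r+2$.*

*Proof* *Part 1, with $r\ge1$.* Let $\chi$ be the indicator function of $(0,1)\cup(2,3)$. Define
$$f(x)=\Big(\sum_{j=1}^r\chi(x_j)\Big)e_1+\sum_{k=2}^{n_u}\mathbf 1[x_1>k+2]\,e_k .$$
Given a problem that reproduces $f$, consider the linear space
$$W=\{(v_u,\ \gamma(\cdot)^Tv)\mid v\in\ker Q\},$$
where $v_u$ is the output part of $v$ and $\gamma(x)=c+CEx$.

Fix $j\le r$. Apply Lemma 5.6 at generic points of the hyperplanes $x_j=0$ and $x_j=1$. It puts $(e_1,-\lambda x_j)$ and $(-e_1,-\lambda'(x_j-1))$ in $W$, with $\lambda,\lambda'>0$. Their sum shows that $(0,x_j-\alpha)\in W$ for some $\alpha\in(0,1)$. The hyperplanes $x_j=2$ and $x_j=3$ give $(0,x_j-\alpha')\in W$ with $\alpha'\in(2,3)$.

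Since $\alpha\ne\alpha'$, the space $W$ contains $(0,1)$ and $(0,x_1),\dots,(0,x_r)$. The jumps at $x_1=0$ and $x_1=k+2$ then give $(e_k,0)\in W$ for every $k\le n_u$. Therefore
$$n_z+n_u\ \ge\ \dim\ker Q\ \ge\ \dim W\ \ge\ n_u+r+1. \tag{5.6}$$
All the points used can be chosen in the interior of the cube.

*Part 1, with $r=0$.* Let $\psi(s)=\max\{\min\{0,-s\},\,2s-3\}$ and $f(x)=\psi(x_1)e_1$. Suppose that a problem with $n_z=0$ reproduces $f$. Restrict it to $x=se_1$ and add the constraints $u_2=\dots=u_{n_u}=0$. For $s\in(-1,2)\setminus\{0,1\}$, the number $\psi(s)$ is then the unique minimizer of
$$\tfrac12qu^2+\gamma_1(s)u\quad\text{over}\quad \underline u(s)\le u\le\overline u(s).$$
Here $q\ge0$, $\gamma_1$ is affine, $\underline u$ is convex PWA or $-\infty$, and $\overline u$ is concave PWA or $+\infty$.

By continuity, $\overline u\ge\psi$ on $[-1,2]$. Concavity gives
$$\overline u(0)\ge\tfrac23\psi(-1)+\tfrac13\psi(2)=\tfrac13>\psi(0).$$
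So the upper bound is inactive near $s=0$. There, $\psi=\max\{\underline u,-\gamma_1/q\}$ if $q>0$, and uniqueness forces $\psi=\underline u$ if $q=0$. In both cases $\psi$ is convex near $0$, which is false.

*Part 2.* Add $x_2\,\mathbf 1[x_1<-1]\,e_1$ to the function used for $r\ge1$. The jump rank is still $r$. The bound $\dim\ker Q\ge n_u+r+1$ remains valid, as it only needs points with $x_1>-1$.

The recovered map has domain $\mathbb R^{n_x}$, so $\Lambda=L=\mathbb R^{n_x}$. Take generic points $x,x'$ that differ only in their first coordinates, which are $-2$ and $-\frac12$. The values at $x+se_2$ and $x'+se_2$ drift apart without bound as $s\to\infty$. Thus (C4) fails, and Proposition 5.1 gives $Q\ne0$. Hence $n_z+n_u\ge\dim\ker Q+1\ge n_u+r+2$. □

## 6 Illustrative Examples

The programs in this section are simplified by hand so that they can be checked directly.

First, consider the function $\chi$ from Theorem 5.7, for which $n_x=n_u=r=1$. The map $S_\chi$ is recovered by
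$$\min\ z_0+z_1x\quad\text{subject to}\quad
\begin{bmatrix}z_0\\z_1\\u\end{bmatrix}\in\operatorname{conv}\left\{
\begin{bmatrix}0\\2\\0\end{bmatrix},
\begin{bmatrix}0\\0\\1\end{bmatrix},
\begin{bmatrix}2\\-2\\0\end{bmatrix},
\begin{bmatrix}6\\-4\\1\end{bmatrix},
\begin{bmatrix}12\\-6\\0\end{bmatrix}\right\}.$$
The five points are optimal in turn, with ties at $x=0,1,2,3$. The output is $\chi(x)$ away from these four parameters, and it fills $[0,1]$ at each of them. By (5.6), no problem (3.1) reproduces $\chi$ with only one auxiliary variable.

Next, let $f(x)=|x_2|\operatorname{sign}(x_1)$, which has unbounded jumps. On the strip $|x_1|\le1$, condition (C4) holds for $E=I$, and $S_f$ is recovered by
$$\min\ 2z-x_1u\quad\text{subject to}\quad z\ge|u|,\quad z\ge|x_2|,\quad |x_1|\le1 .$$
On the whole plane, (C4) fails, as one sees by comparing $(1,s)$ with $(-1,s)$. No linear problem (3.1), of any size, reproduces $f$ there. The following quadratic program does:
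$$\min\ \tfrac12\theta^2-x_1u\quad\text{subject to}\quad\theta\ge|u|+|x_1|,\quad\theta\ge|x_2|+|x_1| .$$
Indeed, minimizing over $u$ leaves $\frac12\theta^2-|x_1|(\theta-|x_1|)$, which is increasing for $\theta\ge|x_1|$. So $\theta=|x_1|+|x_2|$, and the optimal outputs form exactly $S_f(x)$. In both programs, the absolute values abbreviate finitely many linear inequalities.

## 7 Conclusions

This paper characterizes the projected solution maps of linear and convex quadratic programs in which the parameter enters affinely through the linear cost and the right-hand side. The single auxiliary variable known for continuous PWA functions is the case $r=0$ of the optimal count $r+1$ for linear programs. Quadratic costs enlarge the class only on domains that contain a line, and may then require one more variable. The counts are optimal in the worst case, in the ranges stated in Theorem 5.7, and individual maps may need fewer variables. The number of constraints is not minimized here, and the arrangements used can have exponentially many cells in the dimension.
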